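# Failure of Finite Memory Q-Learning for POMDPs under Greedy Exploration and a Sharp Threshold for Near Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kara and Yüksel showed that Q-learning with a window of $N$ past observations and actions is near optimal when the filter is stable in expectation. Their proof uses independent exploration, while their statement also admits finite memory exploration. We determine how far the result extends. Suppose the filter forgets at rate $\lambda^N$ and there are $m$ actions. Then $\epsilon$-greedy exploration has the critical value $\epsilon^*=m\lambda/(m\lambda+1-\lambda)$. We construct a six-state POMDP on which, for every $\epsilon\le\epsilon^*$ and every large $N$, the iterations converge almost surely to a policy that eventually pays the maximal cost at every stage, although the optimal average cost is zero. For $\epsilon>\epsilon^*$, every limit policy on every irreducible finite model is near optimal, and we find the exact worst-case order of the loss in $N$. We also establish a sharp threshold for dimension-free guarantees under a Dobrushin condition.

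## 1. Introduction

A common way to learn in a partially observed Markov decision process (POMDP) is to treat a window of recent observations and actions as the state, and to run $\epsilon$-greedy Q-learning. The available theory suggests that this works when the filter forgets its prior and the window is long. We show that it also depends on the exploration rate, through a sharp threshold.

**On finite memory Q-learning.** Extending [16], Kara and Yüksel [10] proved that the finite window iterations converge. They identified the limit with an approximate model, in which the state at the start of the window has the invariant law $\pi^*$ of the exploration phase. They then bounded the loss of the learned policy by an expected filter stability term, which decays exponentially under the Dobrushin condition of [13]. Later work covers general ergodic environments [11], Wasserstein and sample path stability [4], function approximation [9] and sample complexity [8].

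**On the exploration policy.** The proof in [10] draws the actions independently of the past. The accompanying discussion and Assumption 4.1 there also allow finite memory exploration. Similarly, [9, Section III-A] asserts that, under a finite memory policy, the stationary law of the state given the window is the Bayesian update of $\pi^*$.

This identity can fail. The actions in the window were chosen using observations that have since left it, so they are evidence about the earlier state. If action probabilities vary by a factor $R$, this evidence can reach a likelihood ratio of order $R^N$, while the filter forgets at rate $\lambda^N$. We show that the product $R\lambda$ decides whether near optimality survives. The results of [10] for independent exploration are not affected.

**On related negative results.** The idea that an agent may read its own actions as evidence is not new. It appears as self-delusion in sequence models [14], and as an explanation of inertia and sunk cost behavior under limited memory [1, 6]. Our first example has this flavor. It is also known that the limit of Q-learning depends on the exploration policy [15, 16]. Reference [17] gives tasks where policy improvement is suboptimal for every size of an external memory. Reference [12] studies the limits of finite memory control, and [7] proves a sample complexity lower bound for evaluation under history-dependent logging.

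In our examples the data are unlimited, the filter is exponentially stable under every policy, and near optimal window policies exist. The harmful exploration is generated by the algorithm itself. To our knowledge, neither this failure nor its threshold has been established before.

**Contributions.**

(i) In Section 3, we construct a six-state POMDP with filter stability rate $\lambda^N$. If $R\lambda\ge1$, $\epsilon$-greedy Q-learning converges to a policy with the largest possible loss, for all large $N$. If $R\lambda<1$, a rescaled cost gives a loss of order $(R\lambda)^N$ (Theorem 3.1).

(ii) In Section 4, we prove a matching upper bound: exploration with memory $M$ inflates the filter stability term by a factor of order at most $R^M$ (Theorem 4.3). This gives the threshold $\epsilon^*$ (Corollary 4.4).

(iii) In Section 5, we consider transition kernels that contract total variation by a factor $\tau$. A guarantee free of the number of states holds if $R\tau<1$ and fails if $R\tau>1$ (Theorems 5.2 and 5.3).

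## 2. Partially Observed Markov Decision Processes and Q Iterations with Feedback Exploration

### 2.1. The model

The state, observation and action spaces $\mathbb X,\mathbb Y,\mathbb U$ are finite, with $S=|\mathbb X|$ and $m=|\mathbb U|\ge2$. The transition kernel is $\mathcal T$, the channel is $O$, the cost is $c(x,u)\in[0,1]$, and the discount factor is $\beta\in(0,1)$. We assume throughout that the matrix $\sum_u\mathcal T(\cdot|\cdot,u)$ is irreducible. For measures, $\|\cdot\|$ is the $\ell^1$ norm. We write $E^\gamma_\mu$ for expectation under the prior $\mu$ and the admissible policy $\gamma$.

For $N\ge1$, the window is $I_t=(Y_{[t-N,t]},U_{[t-N,t-1]})$. Let $P^\nu(I)$ be the probability of the observations in $I$ when the initial state has law $\nu$ and the actions in $I$ are applied. Let $\psi(\nu,I)$ be the resulting posterior of the final state. We write $x$ for the prior $\delta_x$, and we omit windows that are impossible under every prior. Note that
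$$\Pr\nolimits^\gamma_\mu(I_N=I)=\gamma(I)P^\mu(I),\tag{2.1}$$
where $\gamma(I)\in[0,1]$ is a product of action probabilities and does not involve $\mu$.

With $\bar\pi$ the uniform prior, the filter stability term is
$$L_N=\sup_{\mu,\gamma}E^\gamma_\mu\|\psi(\mu,I_N)-\psi(\bar\pi,I_N)\|.$$

Let $z_t$ be the filter and $J^*$ the optimal value function of the belief MDP. As in [10], a window policy $\phi$ takes over at time $N$, after an arbitrary policy $\gamma$ has produced the first window. Its loss is
$$\ell_N(\phi)=\sup_{\mu,\gamma}E_\mu^\gamma\Big[\sum_{k\ge0}\beta^kc\big(X_{N+k},\phi(I_{N+k})\big)-J^*(z_N)\Big]\le\frac1{1-\beta}.$$
For independent exploration, [10, Theorem 4.1] gives $\ell_N=O(L_N)$ for the learned policy. That paper uses $\pi^*$ in place of $\bar\pi$. By (4.1) below, this costs only a factor independent of $N$.

### 2.2. The iterations

The initial table is arbitrary. At time $t\ge N$, only the entry $(I_t,U_t)$ is updated:
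$$Q_{t+1}(I_t,U_t)=(1-\alpha_t)Q_t(I_t,U_t)+\alpha_t\Big(c(X_t,U_t)+\beta\min_vQ_t(I_{t+1},v)\Big).$$
As in [10], $\alpha_t=1/(n+1)$ at the $n$th visit to this entry. Let $\phi_t$ be the greedy policy of $Q_t$, with a fixed rule for ties.

Let $g_t(u)=\Pr(U_t=u\mid X_{[0,t]},Y_{[0,t]},U_{[0,t-1]})$. We assume
$$0<\underline g\le g_t(u)\le\bar g,\qquad\text{and set}\quad R=\bar g/\underline g.$$
Our main case is *$\epsilon$-greedy exploration with lag $d\ge0$*:
$$g_t(u)=\epsilon/m+(1-\epsilon)1_{\{u=\phi_{t-d}(I_t)\}},$$
with uniform actions before time $N+d$. The usual algorithm has $d=0$. Here $\underline g=\epsilon/m$ and $\bar g=1-\epsilon+\epsilon/m$, so
$$R=1+\frac{m(1-\epsilon)}{\epsilon},\qquad\frac1{1-\bar g}\le1+R.\tag{2.2}$$

### 2.3. Limit points

We cannot assume in advance that adaptive exploration is ergodic. We therefore use limiting state-action frequencies, as in [5].

Let $Z$ be the set of limit points of the empirical distributions of $(X_t,I_t,U_t)$. For $\zeta\in Z$, we use the same letter for its marginals and conditionals, and write $\pi_\zeta$ for its state marginal. Let $\overline Q$ and $\underline Q$ be the entrywise upper and lower limits of $Q_t$. Put $\overline V=\min_u\overline Q(\cdot,u)$ and $\underline V=\min_u\underline Q(\cdot,u)$. Finally, let $\mathcal P$ be the controlled transition kernel of $(X_t,I_t)$, and set
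$$HV(x,I,u)=c(x,u)+\beta\sum_{x',I'}\mathcal P(x',I'|x,I,u)V(I').$$

**Lemma 2.1.** *Almost surely, the following hold.*

(i) *Every $\zeta\in Z$ satisfies $\underline g\,\zeta(x,I)\le\zeta(x,I,u)\le\bar g\,\zeta(x,I)$ and the balance equations*
$$\zeta(x',I')=\sum_{x,I,u}\zeta(x,I,u)\mathcal P(x',I'|x,I,u).$$
*If $g_t=g(\cdot|I)$ at all late visits to a window $I$, then $\zeta(x,I,u)=\zeta(x,I)g(u|I)$.*

(ii) *Every $\zeta\in Z$ has $\zeta(I,u)>0$ for all $(I,u)$. Moreover, $\pi_\zeta(x)\ge\rho:=S^{-1}(\underline g\,t_{\min})^{S-1}$, where $t_{\min}$ is the smallest positive entry of $\mathcal T$.*

(iii) *We have $0\le\underline Q\le\overline Q\le1/(1-\beta)$. For each $(I,u)$ there are $\zeta,\zeta'\in Z$ with*
$$\overline Q(I,u)\le\sum_x\zeta(x|I,u)H\overline V(x,I,u),\qquad\underline Q(I,u)\ge\sum_x\zeta'(x|I,u)H\underline V(x,I,u).$$

(iv) *If $g_t=g(\cdot|I_t)$ for all large $t$, then $Z$ is a singleton and $Q_t$ converges. Both limits are determined by $g$.*

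*Proof.* See Appendix A. ∎

## 3. A Six-State POMDP on Which Greedy Exploration Fails

### 3.1. Construction and main result

Fix $\lambda\in(0,1)$. A controller supervises jobs, one at a time. Each job is sound ($+$) or faulty ($-$). It is submitted, may wait, and then runs, so the states are $\mathsf s^\pm,\mathsf w^\pm,\mathsf r^\pm$.

At submission the controller observes the *label* $+$ or $-$. Afterwards it observes only $\mathsf w$ or $\mathsf r$. Put
$$p_+=\lambda/2,\qquad p_-=\lambda/4,\qquad\theta=\lambda^2(1-\lambda)/128.$$
A new job starts in $\mathsf s^-$ with probability $\theta$, and otherwise in $\mathsf s^+$. The actions are $0,\dots,m-1$. Every action other than $1$ aborts the job and starts a new one. Action $1$ continues the job as follows.

| Current state | Next state under action $1$ |
|---|---|
| $\mathsf s^\pm$ or $\mathsf w^\pm$ | $\mathsf w^\pm$ with probability $p_\pm$, otherwise $\mathsf r^\pm$ |
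| $\mathsf r^+$ | $\mathsf r^+$ with probability $\lambda$, otherwise a new job |
| $\mathsf r^-$ | $\mathsf r^-$ |

With $B=\mathsf r^-$ and a parameter $h\in(0,1]$, the cost is
$$c(x,1)=h\,1_{\{x=B\}},\qquad c(x,0)=1_{\{x\ne B\}},\qquad c(x,u)=1\quad(u\ge2).\tag{3.1}$$

A window is *labelled* if it contains a label. Its *age* is then the number of steps since the last label. A labelled window determines the current state. The unlabelled windows are $A_0,\dots,A_{N+1}$. In $A_k$ all actions equal $1$, and the observations are $N+1-k$ symbols $\mathsf w$ followed by $k$ symbols $\mathsf r$.

Let $\phi^\circ$ choose $0$ at labelled windows with current state $\mathsf r^-$, and $1$ at all other windows. This policy never aborts a job whose label it has forgotten.

**Theorem 3.1.** *The model satisfies $\lambda^N\le L_N\le8\lambda^{N-1}$. Fix $\beta\in(0,1)$ and $\epsilon\in(0,1]$, and let*
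$$h=1\ \text{ if }R\lambda\ge1,\qquad h=\tfrac12(1-\beta)(R\lambda)^N\ \text{ if }R\lambda<1.$$
*For all sufficiently large $N$, the following hold for $\epsilon$-greedy exploration with any lag, prior and initial table.*

(i) *Almost surely, $Q_t$ converges and $\phi_t=\phi^\circ$ for all large $t$.*

(ii) *If $R\lambda\ge1$, then $\ell_N(\phi^\circ)=1/(1-\beta)$. Moreover, whatever the prior and the first $N$ actions, $\phi^\circ$ almost surely pays $1$ at all but finitely many stages. The optimal average cost is $0$.*

(iii) *If $R\lambda<1$, then $\ell_N(\phi^\circ)\ge\frac12(R\lambda)^N$.*

In case (ii), the POMDP does not depend on $N$, $\beta$ or $\epsilon$.

The mechanism can be seen at the window $A_{N+1}$. A run of this length favors a faulty job by the factor $\lambda^{-N}$. During training, however, a running job known to be faulty is continued only by exploration. The $N$ decisions to continue therefore favor a sound job by a factor of up to $R^N$.

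### 3.2. Proof of Theorem 3.1

We first record two consequences of Lemma 2.1 for any model with cost (3.1). Let $v^*=\max_I\overline V(I)$. Since $v^*\le\max_I\overline Q(I,1)\le h+\beta v^*$, we have
$$v^*\le\max_I\overline Q(I,1)\le\frac h{1-\beta}.\tag{3.2}$$
Say that a window $I$ has *odds at most $\omega$* if $\zeta(B,I)\le\omega\,\zeta(X\ne B,I)$ for all $\zeta\in Z$. Conditioning on the action changes these odds by a factor of at most $R$. For such a window,
$$\zeta(X\ne B|I,u)\ge\frac1{1+R\omega}\ \text{ for all }u,\qquad\underline Q(I,u)\ge\frac1{1+R\omega}\ \text{ for }u\ne1.\tag{3.3}$$

**Step 1: Filter stability.** Filters with different priors agree at labelled windows. Let $a_k^\pm$ be the probability of $A_k$ from the unique compatible initial state of type $\pm$. Then
$$a_0^+=p_+^N,\qquad a_k^+=p_+^{N-k}(1-p_+)\lambda^{k-1}\ \ (1\le k\le N),\qquad a_{N+1}^+=\lambda^N.$$
The posterior probability of a sound job is at most $a_k^+/P^\mu(A_k)$ under the prior $\mu$. Under $\bar\pi$ it equals $a_k^+/(a_k^++a_k^-)$, which obeys the same bound. Hence, by (2.1),
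$$L_N\le2\sum_ka_k^+\le2(\lambda^N+2\lambda^{N-1}+\lambda^N)\le8\lambda^{N-1}.$$
Starting from $\mathsf r^-$ and always continuing gives $L_N\ge2\lambda^N/(1+\lambda^N)\ge\lambda^N$.

**Step 2: Labelled windows and $A_0$.** Take $N$ so large that $\beta^{N+1}\le(1-\beta)^2/4$. For $0\le j\le N$, let $v_j$ be the maximum of $\overline V$ over labelled windows of age at most $j$, and put $v_{N+1}=v^*$. Each labelled window has an action of zero cost, so $v_j\le\beta v_{j+1}$. With (3.2), this gives
$$v_0\le(1-\beta)h/4.$$
Aborting leads to a window of age $0$, so $v^*\le1+\beta v_0$. It follows that $\beta v^*<1$.

If $I$ excludes the state $\mathsf r^-$, then
$$\overline Q(I,1)\le\beta v^*<1\le\underline Q(I,u)\qquad(u\ne1).$$
If $I$ is labelled with current state $\mathsf r^-$, then
$$\overline Q(I,0)\le\beta v_0<h\le\underline Q(I,u)\qquad(u\ne0).$$
Thus $\phi_t$ eventually agrees with $\phi^\circ$ at all labelled windows and at $A_0$.

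**Step 3: The odds at $A_1,\dots,A_{N+1}$.** Fix $\zeta\in Z$ and let $\sigma=\pi_\zeta(\{\mathsf s^+,\mathsf s^-\})$. By Step 2 and Lemma 2.1(i), action $1$ has probability $\underline g$ at labelled windows with state $\mathsf r^-$. It has probability $\bar g$ at all other labelled windows. We can therefore iterate the balance equations from a submission until its label leaves the window.

For $1\le k\le N+1$, the sound jobs that wait $N+1-k$ steps and then run $k$ steps give
$$\begin{aligned}\zeta(\mathsf r^+,A_k)&\ge\sigma(1-\theta)\bar g^{N+1}p_+^{N+1-k}(1-p_+)\lambda^{k-1}\\&\ge\tfrac14\sigma\bar g^{N+1}\lambda^N2^{-(N+1-k)}.\end{aligned}\tag{3.4}$$

Let $f_i$ be the flow of faulty jobs from labelled windows into $A_i$. For $i\ge1$, such a job has been continued $i-1$ times while known to be in $\mathsf r^-$. Hence
$$\begin{aligned}f_i&=\sigma\theta\,p_-^{N+1-i}(1-p_-)\,\bar g^{N+2-i}\underline g^{\,i-1}\\&\le\sigma\theta\bar g^{N+1}\lambda^N4^{-(N+1-i)}(R\lambda)^{1-i}.\end{aligned}\tag{3.5}$$
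Also $f_0=\sigma\theta(\bar gp_-)^{N+1}\le f_1$.

Put $b_0=\zeta(\mathsf w^-,A_0)$ and $b_k=\zeta(\mathsf r^-,A_k)$ for $k\ge1$. Whatever the greedy actions at these windows, the balance equations give
$$b_0\le f_0+p_-b_0,\qquad b_1\le f_1+(1-p_-)b_0,$$
$$b_k\le f_k+b_{k-1}\ \ (2\le k\le N),\qquad b_{N+1}\le f_{N+1}+b_N+\bar gb_{N+1}.$$
By (2.2), for every $k\ge1$,
$$b_k\le(1+R)\sum_{i=0}^kf_i\le4R\sum_{i=1}^kf_i.$$
Combining this with (3.4) and (3.5), each $A_k$ with $k\ge1$ has odds at most
$$\omega_N=16\theta R\sum_{j=0}^N2^{-j}(R\lambda)^{j-N}.$$
If $R\lambda>1$, then $\omega_N\to0$. If $R\lambda\le1$, the sum is at most $2(R\lambda)^{-N}$ and $R\le1/\lambda$. In both cases, for large $N$,
$$R\omega_N\le\frac{1-\lambda}4\max\{1,(R\lambda)^{-N}\}.\tag{3.6}$$

**Step 4: The greedy action at $A_1,\dots,A_{N+1}$.** Suppose first that $R\lambda<1$. By (3.2), (3.3) and (3.6),
$$\overline Q(A_k,1)\le\tfrac12(R\lambda)^N<\tfrac45(R\lambda)^N\le\underline Q(A_k,u)\qquad(u\ne1).$$

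Now suppose that $R\lambda\ge1$. By (3.3) and (3.6), $\underline Q(A_k,u)\ge4/5$ for $u\ne1$. Let $q=\max_{k\ge1}\overline Q(A_k,1)$. At a maximizing $k$, take $\zeta$ from Lemma 2.1(iii) and put $\chi=\zeta(\mathsf r^+|A_k,1)$. The next window has age $0$ with probability $\chi(1-\lambda)$, and otherwise it is $A_{\min(k+1,N+1)}$. Therefore
$$q\le1-\chi+\chi(1-\lambda)v_0+\big(1-\chi(1-\lambda)\big)q.$$
Rearranging,
$$q\le\frac{1-\chi}{\chi(1-\lambda)}+v_0\le\frac{R\omega_N}{1-\lambda}+\frac14\le\frac12.$$

In both cases, $\phi_t=\phi^\circ$ for all large $t$. Lemma 2.1(iv) now proves (i).

**Step 5: The loss.** Start from $\mathsf r^-$ and continue for $N$ steps. Then $\phi^\circ$ stays at $(\mathsf r^-,A_{N+1})$ and pays $h/(1-\beta)$. A controller using the full history always knows the state and pays nothing. This proves the claims on $\ell_N$.

Now let the prior be arbitrary. Each new job has probability $\theta p_-^{N+1}$ of being faulty and waiting at least $N+1$ steps, and $\phi^\circ$ never aborts such a job. So almost surely only finitely many jobs start. The last one is almost surely faulty, and it is continued in $\mathsf r^-$ forever. In contrast, a controller that aborts once and then remembers each label pays at most once. ∎

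**Remark 3.1.** Let $R\lambda>1$. In the limit of training, $\zeta(\mathsf r^+|A_{N+1})\ge1/(1+\omega_N)$, which tends to $1$ with $N$. The Bayesian update of the invariant law gives $\psi(\pi_\zeta,A_{N+1})(\mathsf r^+)\le\lambda^N/\rho$, which tends to $0$. The identity discussed in the introduction thus fails by the largest possible margin as $N\to\infty$.

Training gives little warning of this, since the greedy action is wrong for at most a fraction $\omega_N$ of the training time. Likewise, when $\phi^\circ$ is started from a new job, its expected time to become trapped is exponential in $N$. ◇

**Remark 3.2.** By Lemma 2.1(iv), the same limit arises under the stationary exploration policy that is $\epsilon$-greedy for $\phi^\circ$. Hence [10, Theorem 4.1] does not extend to finite memory exploration.

The impossible windows play no role in this. Fix $N$, extend this exploration policy uniformly to them, and mix the channel with uniform noise of weight $\eta$. Every window is then visited infinitely often. As $\eta\to0$, the invariant law converges to the unique invariant law at $\eta=0$, so the limit Q values converge at the original windows. The action gaps there are strict, so the greedy actions are unchanged for small $\eta$. The term $L_N$ and the discounted costs in Step 5 also converge. ◇

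## 4. Near Optimality above the Threshold

We need one further condition. It prevents recent cost realizations from revealing the hidden state to the exploration policy.

**Assumption 4.1.** One of the following holds, with the indicated value of $M$.

(a) $g_t$ is a fixed function of $(Y_{[t-M,t]},U_{[t-M,t-1]})$, where $0\le M\le N$.

(b) $g_t$ is a function of $(Y_{[0,t]},U_{[0,t-1]},X_{[0,t-N]})$, and $M=N+1$.

(c) Exploration is $\epsilon$-greedy with any lag, and $M=N$. In this case, all statements are restricted to the event that $\phi_t$ is eventually constant.

Case (b) includes $\epsilon$-greedy exploration with lag $d\ge N$, whether or not it converges.

The first lemma gives the correct form of the learned model. The prior is reweighted, and the weights depend on the window.

**Lemma 4.1.** *Under Assumption 4.1, almost surely, for every $\zeta\in Z$ and every $(I,u)$ there is $w:\mathbb X\to[1,R^M]$ such that*
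$$\zeta(\cdot|I,u)=\psi(\nu,I),\qquad\nu(x)\propto w(x)\pi_\zeta(x).$$

*Proof.* Let $\mathcal G_s=\sigma(X_{[0,s]},Y_{[0,s-1]},U_{[0,s-1]})$. In cases (a) and (b), given $\mathcal G_s$, the action probabilities at times $s,\dots,s+N$ depend only on the observations and actions from time $s$ on. Hence
$$\Pr(X_{s+N}=x',I_{s+N}=I,U_{s+N}=u\mid\mathcal G_s)=W_s\,P^{X_s}(I)\,\psi(X_s,I)(x'),$$
where $W_s$ is the product of these $N+1$ action probabilities along $(I,u)$.

In case (a), all but the first $M$ factors are determined by $(I,u)$. So in both cases $W_s\in[a,aR^M]$ for a constant $a=a(I,u)>0$.

Apply the martingale strong law on each residue class of $s$ modulo $N+1$. Then pass to a subsequence along which the empirical distributions tend to $\zeta$ and the averages of $W_s1_{\{X_s=x\}}$ converge. The latter limits have the form $a\,w(x)\pi_\zeta(x)$ with $w(x)\in[1,R^M]$. Thus
$$\zeta(x',I,u)=a\sum_xw(x)\pi_\zeta(x)P^x(I)\psi(x,I)(x'),$$
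and normalizing proves the claim. Case (c) reduces to (a) by Lemma 2.1(iv). ∎

Because the prior depends on the window, we need a stability term with the supremum inside the expectation. For a set $\mathcal K$ of priors with full support, define
$$\Lambda(\mathcal K)=\sup_{\mu,\gamma}E_\mu^\gamma\sup_{\nu\in\mathcal K}\|\psi(\nu,I_N)-\psi(\mu,I_N)\|.$$

**Lemma 4.2.** *Fix a sample path on which Lemma 2.1 holds. Suppose that every $\zeta(\cdot|I,u)$, $\zeta\in Z$, equals $\psi(\nu,I)$ for some $\nu\in\mathcal K$. Then $\ell_N(\phi_t)\le\Lambda(\mathcal K)/(1-\beta)^3$ for all large $t$.*

*Proof.* See Appendix B. ∎

**Theorem 4.3.** *Under Assumption 4.1, almost surely, for all large $t$,*
$$\ell_N(\phi_t)\le\frac{2S}{\rho(1-\beta)^3}\,R^ML_N.$$

*Proof.* Let $\mathcal K_\kappa=\{\nu:\min_x\nu(x)\ge\kappa\}$. For $\nu\in\mathcal K_\kappa$ and any $\mu$, we have $P^\mu(I)\le P^\nu(I)/\kappa$. Also, $\psi(\nu,I)$ is the mixture of the $\psi(x,I)$ with weights $\nu(x)P^x(I)/P^\nu(I)$. Hence
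$$P^\mu(I)\sup_{\nu\in\mathcal K_\kappa}\|\psi(\nu,I)-\psi(\bar\pi,I)\|\le\frac1\kappa\sum_xP^x(I)\|\psi(x,I)-\psi(\bar\pi,I)\|.$$
Multiply by $\gamma(I)$, sum over $I$, and use the triangle inequality. This gives
$$\Lambda(\mathcal K_\kappa)\le(1+S/\kappa)L_N\le2SL_N/\kappa.\tag{4.1}$$
By Lemmas 2.1(ii) and 4.1, Lemma 4.2 applies with $\kappa=\rho R^{-M}$. ∎

**Corollary 4.4.** *Fix $\lambda,\beta\in(0,1)$ and $m\ge2$, and use $\epsilon$-greedy exploration with lag $N$. The loss $\limsup_t\ell_N(\phi_t)$ almost surely tends to $0$ as $N\to\infty$, on every irreducible finite POMDP with $L_N=O(\lambda^N)$, if and only if*
$$\epsilon>\epsilon^*=\frac{m\lambda}{m\lambda+1-\lambda}.$$
*Above the threshold, the loss is $O((R\lambda)^N)$ uniformly over costs in $[0,1]$, and this order cannot be improved. For any other lag, including zero, the same statements hold for the policies at which the algorithm settles.*

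*Proof.* By (2.2), $\epsilon>\epsilon^*$ is equivalent to $R\lambda<1$. The constant $\rho$ does not depend on $N$. Apply Theorems 3.1 and 4.3. ∎

For two actions, $\epsilon^*=2/3$ when $\lambda=1/2$, and $\epsilon^*=18/19$ when $\lambda=0.9$. Every $\epsilon<1$ fails on some six-state model with an exponentially stable filter.

## 5. On the Dobrushin Condition and Dimension-Free Guarantees

In this section we assume that, for some $\tau\in(0,1)$,
$$\|\mathcal T(\cdot|x,u)-\mathcal T(\cdot|x',u)\|\le2\tau\qquad\text{for all }x,x',u.\tag{5.1}$$
For independent exploration, [10, Section 5] then gives $\ell_N\le4(2\tau)^N/(1-\beta)^2$, whatever the sizes of the spaces. We determine when a dimension-free guarantee survives feedback exploration.

Write $z_n^\mu$ for the filter with prior $\mu$, and put $\mathcal H_n=(Y_{[0,n]},U_{[0,n-1]})$. The next lemma adapts the relative entropy argument of Boyen and Koller [2] to a bounded divergence.

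**Lemma 5.1.** *Under (5.1), for $\mu\ll\nu$, any policy $\gamma$ and $0\le n\le n'\le N$,*
$$E_\mu^\gamma\big[\|z_{n'}^\mu-z_{n'}^\nu\|^2\,\big|\,\mathcal H_n\big]\le11(N+1)\tau^{n'-n}.$$

*Proof.* See Appendix C. ∎

**Theorem 5.2.** *Under (5.1) and Assumption 4.1, the following hold almost surely for all large $t$.*

(i) $\ell_N(\phi_t)\le(1-\beta)^{-3}\sqrt{11(N+1)S\tau^N}$.

(ii) *If the empirical law of $X_t$ converges, as it does in cases (a) and (c), then*
$$\ell_N(\phi_t)\le\frac{10}{(1-\beta)^3}\sqrt{\frac{N+1}\tau}\,\big(R^M\tau^N\big)^{1/4}.$$

*Proof.* By Lemmas 4.1 and 4.2, it suffices to bound $\Lambda(\mathcal K)$ for a suitable $\mathcal K$.

(i) Let $\mathcal K$ contain all priors with full support. By convexity,
$$\sup_{\nu\in\mathcal K}\|\psi(\nu,I)-\psi(\mu,I)\|^2\le\sum_x1_{\{P^x(I)>0\}}\|\psi(x,I)-\psi(\mu,I)\|^2.$$
Apply Lemma 5.1 to priors with full support that tend to $\delta_x$. It shows that each summand has expectation at most $11(N+1)\tau^N$. The Cauchy–Schwarz inequality gives (i).

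(ii) Let $\pi$ be the limit law, and let $\mathcal K=\{\nu\propto w\pi:1\le w\le R^M\}$. Put $r=R^M\tau^N$. We may assume $r<1$, since otherwise the bound is trivial. Define
$$F(I)=\sup_{\nu\in\mathcal K}\|\psi(\nu,I)-\psi(\pi,I)\|\in[0,2].$$
The posterior of $X_0$ under $\nu\in\mathcal K$ is at most $R^M$ times its posterior under $\pi$. By Jensen's inequality,
$$F(I_N)^2\le R^ME_\pi^\gamma\big[\|\psi(X_0,I_N)-\psi(\pi,I_N)\|^2\,\big|\,I_N\big].$$
Conditioning on $(X_0,\mathcal H_n)$ and applying Lemma 5.1 gives
$$E_\pi^\gamma[F^2|\mathcal H_n]\le11(N+1)r\tau^{-n}.$$
The conditional mean of $F$ given $(\mathcal H_n,X_n)$ does not depend on the prior. Therefore
$$E_\mu^\gamma[F|\mathcal H_n]\le E_\pi^\gamma[F|\mathcal H_n]+\|z_n^\mu-z_n^\pi\|.$$
The triangle inequality and two further uses of Lemma 5.1 yield
$$\Lambda(\mathcal K)\le\sqrt{11(N+1)}\,\big(\sqrt{r\tau^{-n}}+\tau^{n/2}+\tau^{N/2}\big).$$
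Choose $n$ with $\tau^{n+1}<\sqrt r\le\tau^n$. Then $0\le n\le N/2$, and each term in the parentheses is at most $r^{1/4}\tau^{-1/2}$. ∎

Thus the loss vanishes at a dimension-free exponential rate when $R\tau<1$. This threshold is sharp.

**Theorem 5.3.** *Fix $\beta,\tau,\epsilon$ and $m$ with $R\tau>1$, and put $K=\lceil4/(\tau(1-\beta))\rceil$. There is $h>0$ such that, for every large $N$, some POMDP with $(N+2)K^{N+1}+1$ states satisfies (5.1) and has the following property. Under $\epsilon$-greedy exploration with any lag, prior and initial table, almost surely $Q_t$ converges and $\phi_t$ eventually equals a policy $\phi$ with $\ell_N(\phi)\ge h$.*

*Proof.* Each job now announces a password, and then recites it until it fails. The states are $B$ and the pairs $(\mathbf a,j)$, where $\mathbf a\in\{1,\dots,K\}^{N+1}$ and $0\le j\le N+1$.

- The state $(\mathbf a,0)$ emits the label $\mathbf a$. For $j\ge1$, the state $(\mathbf a,j)$ emits the letter $a_j$. The state $B$ emits a uniform letter.
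- Under action $1$, a state $(\mathbf a,j)$ with $j\le N$ moves to $(\mathbf a,j+1)$ with probability $\tau$, and otherwise to $B$. The remaining states move to $B$.
- Every other action leads to $(\mathbf a,0)$ with a new uniform password.

The model is irreducible and satisfies (5.1). We use the cost (3.1) with
$$h=\frac{1-\beta}{2(1+R\omega)},\qquad\omega=\frac{2R(1+R)}{R\tau-1}>1.$$
By (3.2) and (3.3), action $1$ is eventually greedy at every window with odds at most $\omega$.

Call a labelled window *confirmed* if all letters since its last label agree with that password, and *refuted* otherwise.

*Confirmed windows.* We show by induction on the age that their odds are at most $o:=1/(K\tau-1)<\omega$. At age $0$ the odds are zero. Suppose the claim holds at age $j-1$. Then action $1$ is eventually greedy at these windows, so its probability under $\zeta$ is $\bar g$ in every state. All predecessors of a confirmed window of age $j$ are confirmed and have age $j-1$. The balance equations therefore bound its odds by $(1-\tau+o)/(K\tau)\le o$. This completes the induction. It also gives $\zeta(B|I,1)\le1/(K\tau)$ at confirmed windows.

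*Refuted windows.* Here the state is $B$. Define $v_j$ as in Section 3. Continuing at confirmed windows and aborting at refuted ones gives $v_j\le h/(K\tau)+\beta v_{j+1}$. For large $N$, therefore,
$$v_0\le\frac h{1-\beta}\Big(\frac1{K\tau}+\beta^{N+1}\Big)\le\frac h2.$$
At a refuted window, $\overline Q(I,0)\le h/2<h\le\underline Q(I,u)$ for $u\ne0$. So action $0$ is eventually greedy there.

*Unlabelled windows.* Such a window is a word $\mathbf y$ of $N+1$ letters, with all actions equal to $1$. Fix $\zeta\in Z$, and let $\sigma$ be the total mass of the states $(\mathbf a,0)$. The state $(\mathbf y,N+1)$ contributes to this window the mass
$$G=\sigma K^{-(N+1)}(\bar g\tau)^{N+1}.$$

To bound the total mass of the window, consider a job that is always continued. Let $J\le N$ be the last age at which its window is confirmed. Then
$$\Pr(J\ge j)\le\sum_{i=0}^j\tau^{j-i}K^{-i}\le2\tau^j.$$
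The differences $Y_j-a_j$ modulo $K$ are independent of $\mathbf a$ and determine $J$. So the first $N+1$ letters are uniform and independent of $J$. The flow into $\mathbf y$ from labelled windows is thus
$$f=\sigma K^{-(N+1)}\bar g^{N+1}E[R^{J-N}]\le\frac{2G}\tau\sum_{i\ge0}(R\tau)^{-i}=\frac{2R}{R\tau-1}\,G.$$
The word $\mathbf y$ has $K$ unlabelled predecessors, and each sends it at most a fraction $\bar g/K$ of its mass. Hence
$$\max_{\mathbf y}\zeta(\mathbf y)\le\frac f{1-\bar g}\le\omega G.$$
So the odds at every unlabelled window are at most $\omega$, and action $1$ is eventually greedy there.

The greedy policy therefore settles, and $Q_t$ converges by Lemma 2.1(iv). Start from $B$ and continue for $N$ steps. The limit policy then continues forever and pays $h/(1-\beta)$. Aborting once and then always continuing costs at most $\beta h/(1-\beta)$. The loss is at least $h$. ∎

**Remark 5.1.** When $R\tau>1$, the window must grow with the number of states. For a fixed accuracy and large $S$, Theorem 5.2(i) shows that $N=(1+o(1))\log S/\log(1/\tau)$ suffices. Theorem 5.3 shows that $N=(1-o(1))\log S/\log K$ does not suffice for accuracy below $h$. For fixed $\beta$, the ratio $\log K/\log(1/\tau)$ tends to $1$ as $\tau\to0$. ◇

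## 6. Concluding Remarks and a Discussion

Filter stability in expectation protects against one incorrect prior. Feedback exploration selects a different prior for each window, and the price is a factor of order $R^N$. By Lemmas 4.1 and 4.2, the difficulty disappears if the exploration has bounded memory. It also disappears if stability holds uniformly over sample paths, as under the mixing conditions of [4].

Some questions remain open. Our upper bounds are for finite state spaces. For lag zero, they do not cover paths on which the greedy policy changes forever. The model in Theorem 5.3 depends on $N$ and has a large observation alphabet, and the boundary case $R\tau=1$ is not settled. We have also kept $\epsilon$ constant during training.

## Appendix A. Proof of Lemma 2.1

Write $\xi_t=(X_t,I_t)$. By the strong law for bounded martingale differences, the time averages of
$$1_{\{\xi_t=\xi\}}\big(1_{\{U_t=u\}}-g_t(u)\big)\quad\text{and}\quad1_{\{\xi_t=\xi,U_t=u\}}\big(1_{\{\xi_{t+1}=\xi'\}}-\mathcal P(\xi'|\xi,u)\big)\tag{A.1}$$
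tend to zero almost surely, for all $\xi,u,\xi'$. Passing to limit points gives (i).

By (i), $\pi_\zeta(x')\ge\underline g\,\mathcal T(x'|x,u)\pi_\zeta(x)$ for every $u$. Some state has mass at least $1/S$, and every state can be reached from it in at most $S-1$ steps. This gives $\pi_\zeta\ge\rho$.

Next, fix a window $I$ and a state path that produces it with positive probability. From any pair $\xi$, one can reach the start of this path and then follow it. So one fixed pair with window $I$ is accessible from every $\xi$. By (i), this pair has positive mass, which proves (ii). The same argument shows that $\xi_t$ has a unique invariant law under every stationary window policy with positive action probabilities.

The iterates are bounded in absolute value by $\max\{\|Q_N\|_\infty,1/(1-\beta)\}$. If $(I,u)$ is visited $n$ times before $t$, then
$$(n+1)Q_t(I,u)=Q_N(I,u)+\sum_{k<t:\,(I_k,U_k)=(I,u)}\Big(c(X_k,u)+\beta\min_vQ_k(I_{k+1},v)\Big).$$
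Choose a subsequence along which $Q_t(I,u)\to\overline Q(I,u)$ and the empirical distributions tend to some $\zeta$. For each $\eta>0$, we have $\min_vQ_k(\cdot,v)\le\overline V+\eta$ for large $k$. Using (ii) and (A.1), and letting $\eta\to0$, gives the first inequality in (iii). The second is symmetric. Together they imply
$$\max\overline Q\le1+\beta\max\overline Q,\qquad\min\underline Q\ge\beta\min\underline Q,$$
which give the stated range.

Under the hypothesis of (iv), every $\zeta\in Z$ is the unique invariant law for $g$. Then (iii) gives $\|\overline Q-\underline Q\|_\infty\le\beta\|\overline Q-\underline Q\|_\infty$, so $Q_t$ converges. The limit is the unique solution of the Bellman equation defined by $\zeta$. ∎

## Appendix B. Proof of Lemma 4.2

The tables $\overline Q$ and $\underline Q$ are now fixed, and all expectations refer to a new run of the system. Let $q^*(z,u)$ be the optimal Q function of the belief MDP. For $t\ge N$, define
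$$e_t=\sup_{\nu\in\mathcal K}\|\psi(\nu,I_t)-z_t\|,\qquad\Delta_t=\max_u\max_{Q\in\{\overline Q,\underline Q\}}|Q(I_t,u)-q^*(z_t,u)|.$$
Given the history before time $t-N$, the filter $z_t$ is the update of the predictor of $X_{t-N}$ by $I_t$. So $Ee_t\le\Lambda(\mathcal K)$ under every prior and policy.

The functions $H\overline V$ and $H\underline V$ take values in $[0,1/(1-\beta)]$. Replacing the conditional laws in Lemma 2.1(iii) by $z_t$ therefore changes each sum by at most $e_t/(2(1-\beta))$. Subtract the Bellman equation for $q^*$. Both $\overline Q(I_t,u)-q^*(z_t,u)$ and $q^*(z_t,u)-\underline Q(I_t,u)$ are then at most
$$\frac{e_t}{2(1-\beta)}+\beta E[\Delta_{t+1}\mid z_t,I_t,U_t=u].$$
Since $\underline Q\le\overline Q$, the maximum of this expression over $u$ bounds $\Delta_t$.

Let $D$ be the supremum of $E\Delta_t$ over all $t\ge N$, priors and policies. Choosing the maximizing action at time $t$ is admissible. Hence $D\le\Lambda(\mathcal K)/(2(1-\beta))+\beta D$, that is,
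$$D\le\frac{\Lambda(\mathcal K)}{2(1-\beta)^2}.$$

There are finitely many window policies, so every sufficiently late greedy policy $\phi$ is greedy infinitely often. Such a policy satisfies $\underline Q(I,\phi(I))\le\overline V(I)$, and therefore $q^*(z_t,\phi(I_t))-J^*(z_t)\le2\Delta_t$. Telescoping along its trajectory,
$$\ell_N(\phi)=\sup_{\mu,\gamma}\sum_{k\ge0}\beta^kE\big[q^*(z_{N+k},\phi(I_{N+k}))-J^*(z_{N+k})\big]\le\frac{2D}{1-\beta}\le\frac{\Lambda(\mathcal K)}{(1-\beta)^3}.\qquad∎$$

## Appendix C. Proof of Lemma 5.1

Put $s=1/(N+1)\le1/2$ and
$$D_s(\mu,\nu)=1-\sum_x\mu(x)^{1-s}\nu(x)^s\in[0,1].$$
This is an $f$-divergence. We use the following result of [3]: if the rows of a stochastic matrix $T$ are within $\ell^1$ distance $2\tau$ of each other, then $D(\mu T,\nu T)\le\tau D(\mu,\nu)$ for every $f$-divergence $D$. So each prediction step contracts $D_s$ by the factor $\tau$.

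For the observation step, let $a_y,b_y$ be the probabilities of $y$ under predictors $\mu\ll\nu$. Let $\mu_y,\nu_y$ be the posteriors, and put $d_y=D_s(\mu_y,\nu_y)$. The weighted arithmetic-geometric mean inequality gives
$$1-D_s(\mu,\nu)=\sum_ya_y^{1-s}b_y^s(1-d_y)\le\sum_y\big(a_y(1-d_y)\big)^{1-s}b_y^s\le1-(1-s)\sum_ya_yd_y,$$
where the sums run over $y$ with $a_y>0$. So an observation increases the expected divergence by a factor of at most $1/(1-s)$.

Iterating the two steps, and using $(1-s)^{-N}\le e$, we obtain
$$E_\mu^\gamma\big[D_s(z^\mu_{n'},z^\nu_{n'})\,\big|\,\mathcal H_n\big]\le e\,\tau^{n'-n}.$$
Hölder's inequality gives $1-D_s\le(1-D_{1/2})^{2s}\le1-2sD_{1/2}$. The Cauchy–Schwarz inequality gives $\|\mu-\nu\|^2\le8D_{1/2}(\mu,\nu)$. Hence $\|\mu-\nu\|^2\le4(N+1)D_s(\mu,\nu)$, and $4e<11$ completes the proof. ∎

## References

[1] S. Baliga and J. C. Ely. Mnemonomics: the sunk cost fallacy as a memory kludge. *American Economic Journal: Microeconomics*, 3(4), 2011.

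[2] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *Uncertainty in Artificial Intelligence*, 1998.

[3] J. E. Cohen, Y. Iwasa, Gh. Rautu, M. B. Ruskai, E. Seneta, and Gh. Zbaganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra and its Applications*, 179:211–235, 1993.

[4] Y. E. Demirci, A. D. Kara, and S. Yüksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351, 2024.

[5] C. Derman. *Finite State Markovian Decision Processes*. Academic Press, 1970.

[6] D. Hirshleifer and I. Welch. An economic approach to the psychology of change: amnesia, inertia, and impulsiveness. *Journal of Economics & Management Strategy*, 11(3), 2002.

[7] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

[8] P. Jordan and M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

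[9] A. D. Kara. Learning POMDPs with linear function approximation and finite memory. arXiv:2505.14879, 2025.

[10] A. D. Kara and S. Yüksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. *Mathematics of Operations Research*, 48(4), 2023. arXiv:2103.12158.

[11] A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123, 2023.

[12] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.

[13] C. McDonald and S. Yüksel. Exponential filter stability via Dobrushin's coefficient. *Electronic Communications in Probability*, 25, 2020.

[14] P. A. Ortega et al. Shaking the foundations: delusions in sequence models for interaction and control. Technical report, DeepMind, 2021.

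[15] E. Seyedsalehi, N. Akbarzadeh, A. Sinha, and A. Mahajan. Approximate information state based convergence analysis of recurrent Q-learning. arXiv:2306.05991, 2023.

[16] S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *Machine Learning Proceedings*, pages 284–292, 1994.

[17] R. Toro Icarte et al. The act of remembering: a study in partially observable reinforcement learning. arXiv:2010.01753, 2020.
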